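# Choosing Centers Before Seeing the Groups: Tight Bounds for Fair $k$-Means and for "Relax and Merge"

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent algorithms for Euclidean fair $k$-means use the fairness constraints to decide where the centers go. In fixed dimension, this has lowered the approximation ratio from $9+\epsilon$ to $5+\epsilon$ (the "Relax and Merge" framework) and then to the optimal $3+\epsilon$. In this paper, we determine how much of the gain requires knowing the constraints. Suppose that $L$ sets of $k$ centers are fixed before the groups are revealed, and the best one is used afterwards. We prove that the best possible ratio is $3+\Theta(1/L)$. The lower bound is unconditional, and the upper bound needs only calls to a vanilla $k$-means algorithm. A single set cannot beat $4$, even for $k$-sparse Wasserstein Barycenters on a line, and optimal vanilla centers already achieve $5$. Furthermore, we construct tight examples for Relax and Merge. With $m$ balanced groups and a $\rho$-approximate $k$-means solver, its ratio is exactly $r+\rho(1+\sqrt r)^2$, where $r=1-1/m$. Hence its guarantee $1+4\rho$ cannot be improved in general. Its variant without violation has ratio exactly $2+(3+2\sqrt2)\rho$.

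## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance to a given point set. When the points represent people, one may also require every cluster to contain each protected group in a prescribed proportion. This is the **$(\alpha,\beta)$-fair $k$-means** problem of Chierichetti et al. [6] and Bera et al. [1]. Its fractional version contains the **$k$-sparse Wasserstein Barycenter (WB)** problem, where each input distribution is a group.

Let $\rho$ be the ratio of a vanilla $k$-means algorithm. In fixed dimension one can take $\rho=1+\epsilon$ [7, 9]. Early algorithms compute vanilla centers and consult the groups only to assign the points [1, 2], and Bera et al. proved the ratio $(2+\sqrt\rho)^2$ for this approach. Song, Mo, Yang and Ding [13] argued that the constraints should already guide the choice of centers. Their Relax and Merge framework finds a cheap fair clustering with many clusters and runs $k$-means on its centroids, which gives the ratio $1+4\rho+O(\epsilon)$. Cheng, Mo, Song and Ding [5] regularized the first step and obtained $1+2\rho+\epsilon$. They also proved that any ratio below $3$ is NP-hard.

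**Does center selection need to see the groups?** Both improvements solve fair linear programs before placing any center, but neither shows that this is necessary. The question also arises when sites must be shortlisted before the protected attributes are available. We call a list of $L$ center sets *blind* if it depends only on the points and on $k$. An adversary then chooses the groups and their bounds, and we pay the fair assignment cost of the best set in the list. Running time is unrestricted here, so NP-hardness gives no lower bound.

**Key ideas and main results.** Our main result is that the best ratio of a blind list is $3+\Theta(1/L)$. Thus $\Theta(1/\epsilon)$ center sets are necessary and sufficient for the ratio $3+\epsilon$, however many points, centers and groups there are.

For the lower bound, we give the list slightly fewer centers than there are locations, so each set must merge some pairs. The cheapest pairs are "spokes" that stick out of a Hamming graph. The adversary ties together the inner ends of two merged spokes, whose centers have moved in the wrong direction. The main difficulty is to hurt all $L$ sets at once, when centers may lie anywhere in space. For the upper bound, we make the displacement vectors of $L$ vanilla solutions nearly cancel.

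We then find the exact ratios of both algorithms of [13]. As Table 1 shows, the worst case of Relax and Merge is no better than that of the vanilla centers it was designed to replace.

**Table 1.** Approximation ratios, up to $\epsilon$. Here $r=1-1/m$.

| Choice of centers | Previous bound | This paper | When $\rho=1$ |
|---|---|---|---|
| Best blind list of $L$ sets | | $3+\Theta(1/L)$ | |
| Best single blind set | $\le 9$ [1] | between $4$ and $5$ | |
| Vanilla $k$-means (blind) | $(2+\sqrt\rho)^2$ [1] | $\le 1+(1+\sqrt\rho)^2$ | $5$ |
| Algorithm 1 (blind) | | $\le\rho+2+16/L$ | $3+16/L$ |
| Relax and Merge | $1+4\rho$ [13] | exactly $1+4\rho$ | $5$ |
| Same, $m$ balanced groups or WB | $1+4\rho$ [13] | exactly $r+\rho(1+\sqrt r)^2$ | $2+\sqrt2$ for $m=2$ |
| Same, no-violation variant | $2+6\rho$ [13] | exactly $2+(3+2\sqrt2)\rho$ | $5+2\sqrt2$ |

**Other related works on constrained $k$-means.** Lists of center sets that serve every partition come from Ding and Xu [8] and Bhattacharya, Jaiswal and Kumar [3]. They aim at the ratio $1+\epsilon$, for which the list must be exponentially long in $k$ [3]. We study lists whose length is independent of $k$. Cheng et al. [5] identified an inner product of displacements as the source of the loss in [13], and controlled it with a quadratic "drift" penalty on fair solutions. Our potential function is an analogue of that penalty for unconstrained solutions.

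## 2 Preliminaries

**Notations.** The input $P$ is a multiset of $n$ points in $\mathbb R^d$ with more than $k$ distinct locations. A *fairness specification* $F$ consists of groups $P^{(1)},\dots,P^{(m)}\subseteq P$, which may overlap, and vectors $\alpha,\beta\in[0,1]^m$. An assignment to a center set $S$ is a matrix $\phi\ge0$ with $\sum_{s\in S}\phi(p,s)=1$ for every $p$. Its cost is $\sum_{p,s}\phi(p,s)\|p-s\|^2$. With $w(s)=\sum_p\phi(p,s)$, the assignment is *fair* if
$$\beta_i w(s)\le\sum_{p\in P^{(i)}}\phi(p,s)\le\alpha_i w(s)\qquad\text{for all } s,i .$$
The minimum cost of a fair assignment to $S$ is the value of a linear program (LP), denoted by $\mathtt{Cost}_F(S)$.

**Problem 1 (fair $k$-means).** Find at most $k$ centers and a fair assignment of minimum cost. The instance is *strictly fair* if the groups partition $P$ into equal parts and $\alpha_i=\beta_i=1/m$.

We write $OPT$ for the optimum over integral assignments, and $OPT_f\le OPT$ for the fractional optimum. The $k$-sparse WB problem is the fractional strictly fair problem with weighted points [13]. Our lower bounds compare a fractional cost with $OPT$, so they hold for both versions.

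We use the following standard facts, where $\mathtt{Cen}(Q)$ is the centroid of $Q$.

**Proposition 1.** *For a set $Q$ of $j$ points and any point $s$,*
$$\sum_{p\in Q}\|p-s\|^2=\sum_{p\in Q}\|p-\mathtt{Cen}(Q)\|^2+j\|s-\mathtt{Cen}(Q)\|^2,\qquad \sum_{p\in Q}\|p-\mathtt{Cen}(Q)\|^2=\frac1j\sum_{\{p,p'\}\subseteq Q}\|p-p'\|^2 .$$
*The first identity also holds with weights. In particular, a ball of squared radius $R<1$ contains at most $1/(1-R)$ points whose pairwise squared distances are at least $2$.*

**Definition 1.** The *blind ratio* for lists of length $L$ is
$$\Gamma_L=\sup_{d,P,k}\ \ \inf_{S_1,\dots,S_L}\ \ \sup_F\ \ \frac{\min_l\mathtt{Cost}_F(S_l)}{OPT},$$
where $|S_l|\le k$, $F$ ranges over feasible specifications, and $OPT$ is the optimum under $F$.

## 3 Blind Center Selection

The following theorem is our main result.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $L\ge1$,*
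$$3+\frac cL\le\Gamma_L\le3+\frac2L .$$
*The lower bound holds with all $\alpha_i=\beta_i=1/2$, in a dimension that depends only on $L$.*

The same rate can be attained with a vanilla solver.

**Theorem 2.** *Given a $\rho$-approximate vanilla $k$-means algorithm, its output $S$ on $P$ satisfies $\mathtt{Cost}_F(S)\le(1+(1+\sqrt\rho)^2)\,OPT_f$ for every $F$. For $L\ge3$, Algorithm 1 makes $O(\rho L^3)$ calls to it and returns a blind list such that, for every $F$,*
$$\frac1L\sum_{l=1}^L\mathtt{Cost}_F(S_l)\le\Big(\rho+2+\frac{16}L\Big)OPT_f .$$

We regard maps $\xi:P\to\mathbb R^d$ as vectors, with $\|\xi\|^2=\sum_p\|\xi(p)\|^2$. Call $\xi$ a *displacement* if the set $S(\xi)=\{p+\xi(p):p\in P\}$ has at most $k$ elements. For any map $g$, run the vanilla algorithm on the points $p-g(p)$, and let $p+\mathcal A(g)(p)$ be the center assigned to $p-g(p)$. Then $\mathcal A(g)$ is a displacement, and
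$$\|\mathcal A(g)+g\|^2\le\rho\|\xi+g\|^2\qquad\text{for every displacement }\xi. \tag{1}$$

> **Algorithm 1: Blind List.** Input: $P$, $k$, $L\ge3$.
> 1. Set $\xi_1=\dots=\xi_L=\mathcal A(0)$ and $V_0=\|\xi_1\|^2$. Throughout, let $g_j=\frac1{\rho(L-1)}\sum_{l\ne j}\xi_l$.
> 2. While some $j$ satisfies $\|\mathcal A(g_j)+g_j\|^2\le\|\xi_j+g_j\|^2-V_0/(\rho L)$, replace $\xi_j$ by $\mathcal A(g_j)$.
> 3. Return $S(\xi_1),\dots,S(\xi_L)$.

### 3.1 The Upper Bounds

Take an optimal fair solution, integral or fractional, with assignment $\phi$ and with each center at the centroid of its cluster. Let $\xi^*$ be a random displacement that sends $p$ to the center $t$ with probability $\phi(p,t)$. The solution costs $\mathbb E\|\xi^*\|^2$. In the integral case $\xi^*$ is deterministic.

**Lemma 1.** *Every displacement $\xi$ satisfies $\mathtt{Cost}_F(S(\xi))\le\mathbb E\|\xi^*\|^2+\mathbb E\|\xi^*-\xi\|^2$.*

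*Proof.* Move each cluster as a whole to the point of $S(\xi)$ nearest to its centroid $t$. Unions of fair clusters are fair. By Proposition 1, the cost increases by
$$\sum_t w(t)\,\mathtt{dist}(t,S(\xi))^2\le\sum_{p,t}\phi(p,t)\|t-p-\xi(p)\|^2=\mathbb E\|\xi^*-\xi\|^2.\qquad\square$$

*Proof of the upper bound in Theorem 1.* Consider the finitely many displacements obtained by partitioning $P$ into at most $k$ parts and sending each point to the centroid of its part. All are nonzero. For $j=1,2,\dots$, and as long as possible, let $\xi_j$ be a shortest one satisfying
$$\|\xi_j-\xi_i\|^2>(2+2/L)\|\xi_j\|^2\quad\text{for all } i<j.$$
The norms are nondecreasing, so $\langle\xi_i,\xi_j\rangle<-\|\xi_i\|\|\xi_j\|/L$ for $i<j$. There cannot be $L+1$ such vectors, because the sum of their normalizations would have negative squared norm (Rankin's argument [11]). The process therefore stops with at most $L$ vectors. The displacement $\xi^*$ of an integral optimum then satisfies $\|\xi^*-\xi_i\|^2\le(2+2/L)\,OPT$ for some $i$, and Lemma 1 applies. $\square$

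*Proof of Theorem 2.* By (1), $\|\mathcal A(0)-\xi\|\le(1+\sqrt\rho)\|\xi\|$ for every displacement $\xi$. Lemma 1 gives the first claim.

For the second, let $V$ be the average of $\|\xi_j\|^2$, and let $C$ be the average of $\langle\xi_j,\xi_l\rangle$ over $j\ne l$. Since $\|\sum_j\xi_j\|^2\ge0$, we have $C\ge-V/(L-1)$. Hence the potential $\Phi=L(V+C/\rho)$ is at least $LV/2$, and initially it is at most $2LV_0$. As a function of $\xi_j$, it equals $\|\xi_j+g_j\|^2$ plus a constant. So there are at most $2\rho L^2$ replacements, each found with at most $L$ calls, and $V\le4V_0$ throughout.

Fix a displacement $\xi$, and note that $V_0\le\rho\|\xi\|^2$. At termination, (1) gives $\|\xi_j+g_j\|^2\le\rho\|\xi+g_j\|^2+\|\xi\|^2/L$. Expanding,
$$\|\xi_j-\xi\|^2\le\Big(1+\rho+\frac1L\Big)\|\xi\|^2+2\langle\xi,\rho g_j-\xi_j\rangle+(\rho-1)\|g_j\|^2-2\langle\xi_j,g_j\rangle .$$
Average over $j$. The second term vanishes, because $\sum_j\rho g_j=\sum_j\xi_j$. The last two terms average to
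$$\frac{(\rho-1)(V+(L-2)C)}{\rho^2(L-1)}-\frac{2C}\rho\ \le\ \frac{(\rho-1)V}{\rho^2(L-1)^2}+\frac{2V}{\rho(L-1)}\ \le\ \frac{10\|\xi\|^2}{L-1}.$$
The first inequality holds because the left side decreases in $C$. The second uses $V\le4\rho\|\xi\|^2$ and $L\ge3$. Therefore
$$\frac1L\sum_j\|\xi_j-\xi\|^2\le\Big(1+\rho+\frac{16}L\Big)\|\xi\|^2. \tag{2}$$
Substitute $\xi=\xi^*$, take expectations, and apply Lemma 1. $\square$

### 3.2 The Lower Bound

We do not optimize the constants. Set
$$\delta=\frac{10^{-4}}L,\qquad q=\frac{10^{-12}}L,\qquad\eta=\frac{q^2}{10^7L},\qquad N=\frac{2^{L+1}}\eta,\qquad\mu_1=1.04,\qquad\mu_0=\mu_1-\delta .$$

**The point set.** Embed the words of $[N]^N$ in $(\mathbb R^N)^N$ by writing each symbol as a standard basis vector. Take $J$ copies, spaced $10$ apart along a new axis, where $J$ is a sufficiently large multiple of $1/\eta$ depending only on $L$. Call the resulting points *sites*, and let $X$ be the set of sites. A *line in direction $t$* consists of the $N$ sites of one copy that agree outside position $t$.

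Give each site $x$ a new coordinate axis of its own, with unit vector $f_x$, and two *locations*
$$a_x=x+\tfrac15f_x,\qquad o_x=x+\big(\tfrac15+\sqrt{2\mu_0}\big)f_x .$$
Let $Z$ be the set of all locations. The input $P$ has two points at each location. We set $H=\eta|X|$ and $k=|Z|-H$.

For a pair $e=\{p,p'\}\subseteq Z$, let $\mu(e)=\|p-p'\|^2/2$. The pairs $\{a_x,o_x\}$ are *spokes*, and have $\mu=\mu_0$. The pairs $\{a_x,a_{x'}\}$ with $x,x'$ on a common line are *links*, and have $\mu=\mu_1$. Every pair other than a spoke has $\mu\ge\mu_1$.

For a center set $S$, put $D(p)=\mathtt{dist}(p,S)^2$ and $V=\sum_{p\in Z}D(p)$. If $e=\{p,p'\}$ has midpoint $c_e$, the extra cost of serving both locations from one center is
$$\mathtt{ex}(e)=\mu(e)+2\,\mathtt{dist}(c_e,S)^2-D(p)-D(p')\ \ge0 .$$

We need four lemmas. Lemma 2 turns a matching into fairness constraints. Lemma 3 shows that a cheap center set mostly merges spokes. Lemmas 4 and 5 bound the extra cost and the influence of the remaining centers.

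**Lemma 2.** *For every set $M$ of $H$ disjoint pairs in $Z$, there is a specification $F$ with all $\alpha_i=\beta_i=1/2$ such that $OPT\le2\sum_{e\in M}\mu(e)$, and $\mathtt{Cost}_F(S)\ge2\big(V+\sum_{e\in M}\mathtt{ex}(e)\big)$ for every $S$.*

*Proof.* Write $p^0,p^1$ for the points at location $p$. Take as groups $G=\{p^0:p\in Z\}$, its complement, and $(G\cup\{p^1\})\setminus\{p'^0\}$ for both orderings of each pair $\{p,p'\}\in M$.

Form one cluster for each pair of $M$ and one for each unmatched location. These are $k$ clusters, and every group contains exactly half of each. This proves the bound on $OPT$.

In any fair assignment, all groups have the same weight at each center. Hence $\phi(p^1,s)=\phi(p'^0,s)$ for all $s$ and both orderings of each pair. These two points together cost at least $D(p)+D(p')+\mathtt{ex}(\{p,p'\})$. $\square$

Pad $S$ to exactly $k$ centers, assign each location to a nearest center, and let $Q_s$ be the set assigned to $s$. Call $s$ *regular* if $Q_s$ is a single location or a spoke, and $\|s-\mathtt{Cen}(Q_s)\|\le0.01$. A site is

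- *open* if its two locations have different regular centers;
- *closed* if they have the same regular center;
- *irregular* otherwise.

Let $C$ be the set of closed sites, and let $E=V-\mu_0H$.

**Lemma 3.** *We have $E\ge0$. There are at most $3E/\delta$ irregular centers and at most $3E/\delta$ irregular sites. Moreover, $H-3E/\delta\le|C|\le V$, and the values $D(p)$ at open sites sum to at most $E$.*

*Proof.* Since $\sum_s(|Q_s|-1)=H$, we have $E=\sum_sE_s$, where
$$E_s=\sum_{p\in Q_s}\|p-s\|^2-\mu_0(|Q_s|-1).$$
Let $j=|Q_s|$ and apply Proposition 1.

- If $j=0$, then $E_s=\mu_0$.
- If $Q_s$ is a single location or a spoke, then $E_s=j\|s-\mathtt{Cen}(Q_s)\|^2$.
- If $Q_s$ is any other pair, then $E_s\ge\delta$.
- If $j\ge3$, then $Q_s$ contains at most $j/2$ spokes, so $E_s\ge(j-2)\delta$.

Thus every $E_s$ is nonnegative, and an irregular center has $E_s\ge\frac\delta3\max(1,j)$. So there are at most $3E/\delta$ irregular centers, and they serve at most $3E/\delta$ locations. This bounds the number of irregular sites and gives $H\le|C|+3E/\delta$. Each closed site contributes at least $\mu_0>1$ to $V$. Finally, a location of an open site has $D(p)=E_s$ for its own center $s$. $\square$

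A point $s$ *threatens* a link $e$ if $\|s-c_e\|^2<1.1$. It threatens a spoke $e$ if $\|s-c_e\|^2<\mu_0/2$. Distinct spoke midpoints have squared distance more than $2+\mu_0>2\mu_0$, so a point threatens at most one spoke.

A link or spoke is *spoiled* if it involves an irregular site or is threatened by an irregular center. Let $\theta(e)$ be the sum of $\sqrt{D(p)}$ over those $p\in e$ that belong to open sites.

**Lemma 4.** *Let $e$ be an unspoiled link or spoke. If its sites are open, then $\mathtt{ex}(e)\ge2\mu(e)-4\theta(e)$. If $e$ is a link between closed sites, then $\mathtt{ex}(e)\ge2\mu_1+0.09$.*

*Proof.* Let $e=\{a_x,a_{x'}\}$. The point $(x+x')/2$ has squared distance at least $1.5$ from every other site. So the regular centers of other sites do not threaten $e$. The squared distance from $c_e$ to the midpoint of the spoke of $x$ is
$$\tfrac12+\big(0.1+\sqrt{\mu_0/2}\big)^2+0.01>1.18,$$
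and $o_x$ is farther away. The same holds for $x'$, and $\sqrt{1.18}-0.01>\sqrt{1.1}$. Hence $e$ can be threatened only by a regular center that serves $a_x$ alone or $a_{x'}$ alone.

If both sites are closed, there is no such center. Also $D(a_x),D(a_{x'})\le(\sqrt{0.52}+0.01)^2<0.535$. Therefore $\mathtt{ex}(e)\ge1.04+2.2-1.07=2\mu_1+0.09$.

If both sites are open, then $\mathtt{dist}(c_e,S)\ge\sqrt{\mu(e)/2}-\theta(e)$. This also holds for an unspoiled spoke at an open site, since regular centers of other sites are at distance at least $\sqrt2-0.01$ from its midpoint. In both cases $2\,\mathtt{dist}(c_e,S)^2\ge\mu(e)-3\theta(e)$, and the two values of $D$ sum to at most $\theta(e)$. $\square$

**Lemma 5.** *Let $M_1$ be a random set of disjoint links. Suppose that each site is used with probability at most $q$, and each line contains a link of $M_1$ with probability at most $q/N$. Then any fixed point threatens at most $Kq$ links of $M_1$ in expectation, where $K=4\cdot10^6$.*

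The proof is in Appendix A. What matters is that $K$ does not depend on $N$.

*Proof of the lower bound in Theorem 1.* Let $S_1,\dots,S_L$ be arbitrary, and use the subscript $l$ for quantities defined from $S_l$. By Lemma 2, it suffices to find a set $M$ of $H$ disjoint links and spokes such that, with $W=\sum_{e\in M}\mu(e)$,
$$V_l+\sum_{e\in M}\mathtt{ex}_l(e)\ge\Big(3+\frac q{100}\Big)W\qquad\text{for all } l. \tag{3}$$
Since $W\le1.04H$, this is automatic when $V_l>4H$, and we discard such indices. The remaining ones have $E_l\le3H$ and $|C_l|\le4H$. Let $U=\bigcup_lC_l$, so that $|U|\le4LH$. The *pattern* of a site $x$ is the set $\{l:x\in C_l\}$.

**Step 1: choosing the links.** Activate each of the $J$ copies independently with probability $q$. In each active copy, choose a direction uniformly at random. On every line in that direction, pair up the sites of $U$ that have equal patterns, by a fixed rule that leaves at most one site of each pattern unpaired. Let $M_1$ be the resulting set of links. It satisfies the assumptions of Lemma 5.

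Fix $l$. Since patterns agree, an unspoiled link of $M_1$ joins two open sites or two closed sites. Define
$$Y_l=\sum_{e\in M_1}\Big(0.09\cdot\mathbf 1[\text{both sites of } e\text{ are in }C_l]-3\cdot\mathbf 1[e\text{ is spoiled for }S_l]-4\theta_l(e)\Big).$$
Using Lemma 4 for unspoiled links and $\mathtt{ex}_l\ge0$ for spoiled ones, we obtain
$$\sum_{e\in M_1}\mathtt{ex}_l(e)\ge2\mu_1|M_1|+Y_l. \tag{4}$$

We bound the three parts of $\mathbb EY_l$ with Lemma 3.

- Each direction has $|X|/N$ lines in total, on which at most $2^L|X|/N=H/2$ sites of $U$ are left unpaired. So the expected number of links inside $C_l$ is at least $\frac q2(H/2-3E_l/\delta)$.
- By Lemma 5, the expected number of spoiled links is at most $(K+1)q\cdot3E_l/\delta$.
- By Cauchy–Schwarz, $4\,\mathbb E\sum_{e\in M_1}\theta_l(e)\le4q\sqrt{|U|E_l}\le8q\sqrt{LHE_l}\le E_l/2+32q^2LH$.

Since $q/\delta=10^{-8}$, the terms involving $E_l/\delta$ subtract at most $E_l/2$ in total. Hence $\mathbb EY_l\ge0.022\,qH-E_l$. We also have $\mathbb E|M_1|\le2qLH$.

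Each of $Y_l$ and $|M_1|$ is a sum of $J$ independent terms of absolute value at most $4N^N$, while $H=\eta JN^N$. By Chebyshev's inequality, each deviates from its mean by more than $0.002\,qH$ with probability $O(1/(q^2\eta^2J))$. This bound does not depend on the list. As $J$ is large, we can fix an outcome with
$$|M_1|\le3qLH\qquad\text{and}\qquad Y_l\ge0.02\,qH-E_l\quad\text{for all } l. \tag{5}$$

**Step 2: choosing the spokes.** Call a site outside $U$ *fresh* if, for every $l$, its spoke is unspoiled and both its locations have $\sqrt{D_l}\le q/1000$. By Lemma 3, the number of sites that are not fresh is at most
$$4LH+L\Big(\frac{18H}\delta+\frac{3\cdot10^6H}{q^2}\Big)\le|X|-H .$$
We can therefore complete $M_1$ to a set $M$ of $H$ disjoint pairs with spokes of fresh sites. Fresh sites are open for every $l$, so Lemma 4 gives $\mathtt{ex}_l(e)\ge2\mu_0-0.008q$ for each added spoke.

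**Step 3: adding up.** We have $W=\mu_0H+\delta|M_1|$, and $\delta|M_1|\le0.0003\,qH$ by (5). Combining (4), (5) and Step 2,
$$V_l+\sum_{e\in M}\mathtt{ex}_l(e)\ \ge\ (\mu_0H+E_l)+2W+(0.02\,qH-E_l)-0.008\,qH\ \ge\ 3W+0.0117\,qH .$$
Since $W\le1.04H$, this proves (3), and Theorem 1 holds with $c=10^{-14}$. $\square$

### 3.3 Extension to $k$-sparse Wasserstein Barycenter

Theorem 2 holds for weighted points, with the weights included in the norm on displacements. It therefore applies to $k$-sparse WB, where a blind list sees only the pooled input measure. Lemma 2 uses overlapping groups, so WB needs separate lower bounds.

**Theorem 3.** *Consider strictly fair $k$-means or $k$-sparse WB on the real line.*

1. *No single blind center set guarantees a ratio below $4$. In particular, $4\le\Gamma_1\le5$.*
2. *For every $L$, no blind list of length $L$ guarantees a ratio below $3$, even with two groups.*

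**Lemma 6.** *Place $m$ points at each of $N$ locations on the line. Partition the locations into intervals whose sizes divide $m$. There is a strictly fair specification with $m$ groups under which every interval is a fair cluster, and for every $S$,*
$$\mathtt{Cost}_F(S)\ge m\sum_I\min_{s\in S}\sum_{x\in I}(x-s)^2 .$$

*Proof.* Within each interval $I$, divide the groups evenly among the locations, and give every group $|I|$ points at its location. In a fair assignment, all groups are transported to the same measure of mass $N$ on $S$. Let $s(u)$, $u\in[0,N]$, be its quantile function. On the line, monotone transport is optimal for every group. The points of $I$ occupy the same range of ranks in every group, and this range has length $|I|$. At a rank $u$ in it, the groups together pay $\frac m{|I|}\sum_{x\in I}(x-s(u))^2$. Integrating over $u$ proves the lemma. $\square$

*Proof of Theorem 3.* (1) Use the locations $1,\dots,N$, with $N=k^3$ and $m=N!$. Given $S$, cut between $\lfloor s\rfloor$ and $\lfloor s\rfloor+1$ for each $s\in S$. This gives at most $k+1$ intervals, whose sizes $\ell$ satisfy $\Sigma:=\sum\ell^3\ge N^3/(k+1)^2$. The sum $\sum_{x\in I}(x-s)^2$ is at least $(\ell-1)^3/3$ for every $s\in S$, and at most $\ell^3/12$ when $s$ is the centroid of $I$.

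If there are $k+1$ intervals, merge two adjacent ones of total size at most $2N/k$. This does not decrease the bound in Lemma 6. Hence
$$\frac{\mathtt{Cost}_F(S)}{OPT}\ge\frac{(\Sigma-3N^2)/3}{(\Sigma+8N^3/k^3)/12}=4-O(1/k).$$

(2) Fix $\tau\in(0,1)$ and $J>12L/\tau^2$. Use the locations $10j\pm1$ for $j\in[J]$, with $m=2$ and $k=2J-1$. The partition will consist of one pair $\{10j\pm1\}$ and singletons, so $OPT\le4$.

Define $D$ and $V$ as before. Two locations share a nearest center, so $V\ge2$. A set with $V>6$ costs more than $12$ and can be discarded. For any other set, at most $6/\tau^2$ locations have $D>\tau^2$. The other locations have distinct nearest centers, which leaves fewer than $6/\tau^2$ further centers. So there is a $j$ such that, for every remaining set, both locations $10j\pm1$ have $D\le\tau^2$ and no further center lies between them. Lemma 6 gives
$$\mathtt{Cost}_F(S_l)\ge2\big[(2-2\tau^2)+2+2(1-\tau)^2\big]=12-8\tau .$$
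Now let $\tau\to0$. $\square$

**Remark 1.** The lower bounds of Theorems 1 and 3 survive any constant additive violation $\lambda$ of the constraints, with $c$ halved. Replace each point by $\nu$ copies. Averaging over the copies turns violation $\lambda$ into violation $\lambda/\nu$ on the original instance. Centers may be projected onto the convex hull of $P$, and only finitely many specifications are used. By compactness, the resulting loss in the ratio tends to $0$ uniformly as $\nu\to\infty$.

## 4 The Exact Ratio of "Relax and Merge"

We recall the algorithm of [13]. It starts from an $\epsilon$-approximate centroid set $T$ [10]. For every $Q\subseteq P$, such a set contains a center whose cost on $Q$ is at most $1+\epsilon^2/9$ times that of $\mathtt{Cen}(Q)$. The algorithm computes an optimal fair assignment $\phi_T$ to $T$ and moves each $t\in T$ to the centroid $\pi(t)$ of its cluster. It then runs a $\rho$-approximate $k$-means algorithm on the weighted set $\pi(T)$, and solves the assignment LP for the resulting centers.

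Below, the *worst-case ratio* is the supremum over all instances, in all dimensions, and over all outputs allowed to a $\rho$-approximate solver.

**Theorem 4.** *Let $m\ge2$ and $r=1-1/m$. For strictly fair $k$-means with $m$ groups, and for $k$-sparse WB of $m$ measures, the worst-case ratio of Relax and Merge tends to $r+\rho(1+\sqrt r)^2$ as $\epsilon\to0$. Consequently, its general guarantee $1+4\rho$ is tight.*

For $\rho=1$, the lower bound does not rely on tie-breaking. It holds for every choice of $T$ and every sufficiently accurate $k$-means solution.

### 4.1 Proof of Theorem 4

A *fairlet* consists of one point from each group. A fair cluster of weight $w$ decomposes into fairlets of total weight $w/m$: draw one point from each group's part of the cluster, independently.

**Upper bound.** Let $\phi$ be an optimal fractional assignment, with centers $s$ at the centroids. Let $s^{(i)}$ be the centroid of group $i$ within the cluster of $s$, and put
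$$V=\sum_i\sum_{p\in P^{(i)}}\sum_s\phi(p,s)\|p-s^{(i)}\|^2\le OPT_f .$$
The centroid of a random fairlet in the cluster of $s$ has mean $s$. Its variance is $1/m^2$ times the sum of the $m$ group variances. By Proposition 1, serving every fairlet at its own centroid therefore costs $OPT_f-V/m$ in total. So the cost $R$ of $\phi_T$ with centers $\pi(T)$ satisfies $R\le(1+\epsilon^2/9)(OPT_f-V/m)$.

Let $Q$ be the optimal $k$-means cost of $\pi(T)$. Each group supplies a $1/m$ fraction of the weight of every $t$. Using the centers $s^{(i)}$ gives, for each $i$,
$$Q\le m\sum_{p\in P^{(i)}}\sum_{t,s}\phi_T(p,t)\,\phi(p,s)\,\|\pi(t)-s^{(i)}\|^2 .$$
Averaging over $i$ and applying Minkowski's inequality, we get $Q\le(\sqrt R+\sqrt V)^2$. By Proposition 1, the output costs at most $R+\rho Q$. With $v=V/OPT_f\in[0,1]$, the ratio is thus at most $1+\epsilon^2/9$ times
$$(1+\rho)(1-v/m)+\rho v+2\rho\sqrt{v(1-v/m)} .$$
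For $m\ge2$ and $\rho\ge1$, this is nondecreasing in $v$. At $v=1$ it equals $r+\rho(1+\sqrt r)^2$.

**The example.** Let $(u_i)_{i\in\mathbb Z_m}$ be a regular simplex centered at $0$, with squared side length $2$, so that $\|u_i\|^2=r$. Let $f_1,\dots,f_J$ be orthonormal. Choose $a>0$, put $A=a+1/\sqrt r$ and $N=mJ$, and choose $0<h<A\sqrt r=1+a\sqrt r$. For $x\in\mathbb Z_m^N$ and $j\in[J]$, define
$$v(x,j)=(Au_{x_1},\dots,Au_{x_N},\ hf_j).$$
For $t\in[N]$, obtain $p(x,t,j)$ from $v(x,j)$ by replacing block $t$ with $au_{x_t}$. Obtain $b(x,t,j)$ by replacing that block with $0$.

The input consists of all points $p(x,t,j)$, where $p(x,t,j)$ belongs to group $t+\sum_ix_i\bmod m$. We set $k=Jm^N$, so $n=Nk$. The $N$ points $p(x,\cdot,j)$ form a fair cluster and lie at distance $1$ from $v(x,j)$. Hence $OPT\le n$.

A *line* consists of the $m$ points $p(x,t,j)$ obtained by varying $x_t$. It is a fairlet with centroid $b(x,t,j)$. Let $B$ be the set of these $Jk$ centroids, each with weight $m$. It splits into $k$ *fibers*, each consisting of $J$ points that differ only in $j$.

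**Lemma 7.**

1. *Two points on one line have squared distance $2a^2$. Any other two input points have squared distance at least $\min(2,2h^2)$.*
2. *The set $S^0$ of fiber centroids is the unique optimal $k$-means solution of $B$. Its cost is $nh^2(1-1/J)$.*
3. *Every input point has squared distance at least $a^2r+h^2(1-1/J)$ from $S^0$.*

*Proof.* (1) The first claim is immediate. Different indices $j$ contribute $2h^2$. Different lines with the same $t$ and $j$ differ in a block that contributes $2A^2\ge2$. If the directions $t$ differ, each of the two corresponding blocks contributes at least $(A-a)^2r=1$.

(2) Points of one fiber have squared distance $2h^2$. Points of different fibers have squared distance at least $2A^2r>2h^2$. By Proposition 1, a cluster of $i$ points costs at least $m(i-1)h^2$, with equality only inside a fiber. The total is at least $mk(J-1)h^2$, and equality forces the clusters to be the $k$ fibers.

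(3) The last block contributes $h^2(1-1/J)$. The block in which the center is $0$ contributes $a^2r$ or $A^2r$. $\square$

**Lower bound.** Take $a<\min(1,h)$. By Lemma 7(1), a line costs $(m-1)a^2$ about its centroid, and every other fairlet costs strictly more. The lines partition $P$, so
$$R\le(1+\epsilon^2/9)\frac nm(m-1)a^2 .$$
Decompose the clusters of $\phi_T$ into fairlets, of total weight $n/m$, and let $\epsilon\to0$ with the instance fixed. By Proposition 1, the weight of fairlets other than lines tends to $0$. So does the weighted sum of squared distances between the fairlet centroids and their centers $\pi(t)$. Each line thus has weight tending to $1$. Since all $\pi(t)$ lie in the convex hull of $P$, the weighted set $\pi(T)$ tends to $B$ in Wasserstein distance.

For any center set, the square root of the $k$-means cost is Lipschitz in that distance, uniformly in the centers. Hence $(1+o(1))$-approximate solutions for $\pi(T)$ are $(1+o(1))$-approximate for $B$. As $B$ has finitely many partitions, Lemma 7(2) and Proposition 1 force these solutions to converge to $S^0$. By Lemma 7(3), every assignment to them costs at least $n\big(a^2r+h^2(1-1/J)\big)-o(1)$. In particular, the final LP cannot repair the loss.

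For $\rho>1$, add one unused coordinate to the space. Translate an optimal solution for $\pi(T)$ by $\sqrt{(\rho-1)Q/n}$ along it. The result is $\rho$-approximate, and every assignment costs $(\rho-1)Q$ more. So the limiting ratio is at least $a^2r+\rho h^2(1-1/J)$. Let $a\to1$, $h\to1+\sqrt r$ and $J\to\infty$ to obtain Theorem 4. $\square$

**Remark 2.** For $m=2$, the cheapest fractional fairlet decomposition can be taken to be a perfect matching. Theorem 4 therefore also gives the exact ratio $\frac12+(\frac32+\sqrt2)\rho$ for the fairlet algorithm of Schmidt, Schwiegelshohn and Sohler [12], who proved $1+5.5\rho$.

### 4.2 Strictly Fair $k$-means without Violation

Algorithm 2 of [13] tries every group as a pivot and matches it at minimum cost to each other group. It keeps the pivot of least total matching cost, runs $k$-means on the centroids of the resulting fairlets, and assigns each fairlet as a whole.

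**Theorem 5.** *Over all numbers of groups, the worst-case ratio of this algorithm is exactly $2+(3+2\sqrt2)\rho$. In contrast, the blind centers of Theorem 2 admit efficiently computable integral assignments without violation, of cost at most $(1+(1+\sqrt\rho)^2)\,OPT$ and $(\rho+2+16/L)\,OPT$, respectively.*

*Proof.* The chosen fairlets have cost $R\le2\,OPT$ about their centroids [13, Lemma 5]. By Minkowski's inequality, these centroids, weighted by the fairlet size, have optimal $k$-means cost at most $(\sqrt R+\sqrt{OPT})^2$. The output therefore costs at most $(2+\rho(1+\sqrt2)^2)\,OPT$.

For the lower bound, use the example above with $1\le a<\sqrt2$ and $h\ge1$. Add one point at each location of $B$, as an $(m+1)$-st group. Putting each new point in the cluster of the group-$1$ point of its line gives $OPT\le n(1+A^2r/m)$.

By Lemma 7(1), an old group has total matching cost at least $2(m-1)n/m$ as a pivot. The unique nearest point of $B$ to an old point is the centroid of its line. So the new group has unique optimal matchings, of total cost $a^2(m-1)n/m$, and it is chosen. The fairlet centroids are then exactly $B$. With the solution $S^0$, translated as above, the output costs at least $n\big(a^2r+\rho h^2(1-1/J)\big)$. Letting $m,J\to\infty$, $a\to\sqrt2$ and $h\to1+\sqrt2$ gives the lower bound.

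For the last claim, we fix cluster sizes through a pivot group, following Böhm et al. [4]. Given a displacement $\xi$ and a group $i$, require each center $s\in S(\xi)$ to receive exactly $|\{p\in P^{(i)}:p+\xi(p)=s\}|$ points from every group. This defines $m$ transportation problems, which have integral optima.

One feasible fractional solution sends each cluster of the integral optimum, as a whole, to $p+\xi(p)$ for a uniformly random point $p$ of group $i$ in that cluster. By Proposition 1, its cost is
$$OPT+m\sum_{p\in P^{(i)}}\|\xi^*(p)-\xi(p)\|^2 .$$
The best pivot therefore gives at most $OPT+\|\xi^*-\xi\|^2$. The two bounds follow from (1) with $g=0$ and from (2). $\square$

## 5 Conclusion

We have shown that the best ratio of a blind list of $L$ center sets is $3+\Theta(1/L)$. So the optimal polynomial-time ratio in fixed dimension can be approached with constantly many center sets, all chosen before the groups are known. We have also determined the exact ratios of both Relax and Merge algorithms.

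Two questions remain open. First, we have not determined $\Gamma_1$ within $[4,5]$. Second, our $3+c/L$ bound uses overlapping groups and a dimension that grows with $L$. With disjoint groups, we do not know whether some finite list achieves exactly $3$.

## Appendix A: Omitted Proof

*Proof of Lemma 5.* A point threatens links in at most one copy. Project it onto the blocks of $(\mathbb R^N)^N$, obtaining $(s_1,\dots,s_N)$. Projection only decreases distances. Write $\chi_\sigma$ for the basis vector of the symbol $\sigma$. A threatened link in direction $t$, with symbols $\sigma,\sigma'$ at position $t$ and $x_i$ elsewhere, satisfies
$$\Big\|s_t-\frac{\chi_\sigma+\chi_{\sigma'}}2\Big\|^2+\omega<1.1,\qquad\text{where }\ \omega=\sum_{i\ne t}\|s_i-\chi_{x_i}\|^2. \tag{6}$$
Call a block *sharp* if it is within $0.05$ of a basis vector, and *blurred* otherwise. Each blurred block other than $t$ contributes more than $0.0025$ to $\omega$. So if any link is threatened, there are at most $441$ blurred blocks. We split the threatened links into three classes.

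**(a) Block $t$ is sharp.** Its nearest symbol must be $\sigma$ or $\sigma'$, since $(\sqrt{1.5}-0.05)^2>1.1$. The first term of (6) is at least $(\sqrt{0.5}-0.05)^2>0.43$. Hence one site of the link has squared distance less than $0.7$ from the projected point. By Proposition 1, there are at most three such sites. This class contributes at most $3q$.

**(b) Block $t$ is blurred and $\omega\le0.9$.** For each $t$, Proposition 1 allows at most ten lines. A line contains at most $N/2$ disjoint links, so it contributes at most $q/2$. This class contributes at most $2205q$.

**(c) Block $t$ is blurred and $\omega>0.9$.** The first term of (6) is less than $0.2$. The vectors $(\chi_\sigma+\chi_{\sigma'})/2$ have pairwise squared distances at least $1/2$. By Proposition 1, after rescaling, at most five pairs $\{\sigma,\sigma'\}$ are possible for each $t$.

It remains to count the lines in direction $t$ with $\omega<1.1$. Call a symbol *near* for a block if its contribution to $\omega$ is at most $0.55$. A block has at most two near symbols. If it has two, every symbol contributes at least $(\sqrt2-\sqrt{0.55})^2>0.45$, so at most two blocks other than $t$ are of this kind.

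A line with $\omega<1.1$ uses a symbol that is not near in at most one block. That block is blurred, since $(\sqrt2-0.05)^2>1.1$. There are thus at most $4(1+441N)\le1768N$ such lines. This class has at most $441\cdot5\cdot1768N<3.9\cdot10^6N$ links, and each belongs to $M_1$ with probability at most $q/N$.

The three contributions sum to less than $4\cdot10^6q$. $\square$
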